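\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RL}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tY}{\tilde{Y}}

\title{A direct proof of the entropic Bergstr\"om inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the entropic Bergstr\"om inequality of Fradelizi, Gavalakis and Rapaport. It applies to independent random vectors with arbitrary densities, whenever the entropies in the inequality are defined. A quarter turn of the unit square produces a second copy of the sum, and the result follows from one change of variables in the plane and Jensen's inequality. The entropy power inequality is not used; its scalar form is obtained as the one-dimensional case. The proof needs no Gaussian variables, no smoothing and no moment assumptions.
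\end{abstract}

\section{Introduction}

Inequalities for volumes and determinants often have counterparts for entropy, the best known example being the parallel between the Brunn--Minkowski inequality and the Entropy Power Inequality (EPI) \cite{CC,DCT}. The determinant inequality behind this note is the following.

\begin{theorem}[\cite{Bergstrom}]\label{matrix}
For an $n\times n$ matrix $M$, let $M_i$ be $M$ without its $i$-th row and column. If $A$ and $B$ are real, symmetric and positive definite, then for each $i$,
\[
\frac{\det(A+B)}{\det(A_i+B_i)}\geq\frac{\det A}{\det A_i}+\frac{\det B}{\det B_i}.
\]
\end{theorem}

For a Gaussian vector, such a ratio is the conditional variance of one coordinate given the others, and Dembo, Cover and Thomas \cite{DCT} proved Theorem \ref{matrix} by computing Gaussian entropies. Fradelizi, Gavalakis and Rapaport \cite[Theorem 6]{FGR} extended it beyond Gaussians: if $X$ and $Y$ are independent random vectors in $\RL^n$ with densities, then
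\begin{equation}\label{main}
e^{2h(X_n+Y_n|X^{n-1}+Y^{n-1})}\geq e^{2h(X_n|X^{n-1})}+e^{2h(Y_n|Y^{n-1})},
\end{equation}
provided that these entropies exist.

For $n=1$ this is the scalar EPI of Shannon and Stam \cite{Shannon,Stam}, so a complete proof of \eqref{main} has to include a proof of that inequality. In \cite{FGR}, \eqref{main} is reduced to a conditional EPI, which is in turn reduced, by a normalization, to the EPI in the linear form of Lieb \cite{Lieb}. These reductions are short, and the difficulty lies in the EPI, which is quoted. The classical proofs of the EPI use Fisher information along the heat flow \cite{Stam} or the sharp Young inequality \cite{Lieb}. The simplest earlier proof we know is that of Rioul \cite{Rioul}, who transports two Gaussians onto the summands and then rotates the Gaussians. It is carried out for continuous positive densities with finite second moments, and the regularity is removed by Gaussian smoothing and a continuity theorem for the entropy (see \cite{EGK} for that theorem without moments).

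It is natural to ask whether \eqref{main} can be reached without this chain of results. We do so in Theorem \ref{bergstrom} below. The idea is easiest to see for $n=1$. Write $X=T(U)$ and $Y=S(V)$, where $T,S$ are quantile functions and $(U,V)$ is uniform on the unit square. The quarter turn $(u,v)\mapsto(1-v,u)$ preserves the uniform law, so
\[
T(U)+S(V)\qquad\text{and}\qquad T(1-V)+S(U)
\]
are two copies of $X+Y$. Together they determine $(U,V)$, and the Jacobian of this change of variables is, up to sign,
\[
T'(U)\,T'(1-V)+S'(V)\,S'(U).
\]
The geometric means of its two terms are $e^{2h(X)}$ and $e^{2h(Y)}$, which are exactly the terms of the EPI. For $n>1$ we turn only the last coordinates, and the computation is the same.

Let us also mention the origins of the ingredients. Monotone transport followed by an injective change of variables in the plane is the method of Barthe's proof of the sharp Young inequality \cite{Barthe}, and of Rioul's proof of the EPI. Conditional quantile functions are the building blocks of the Knothe map \cite{Knothe}. For i.i.d.\ symmetric variables, our two copies are $X+Y$ and $X-Y$, and we recover the folklore argument by subadditivity of entropy; see \cite{WM} and \cite[Section 3]{MNT}, where it is noted that this linear argument falls short of the general EPI. The closest statement we know is Rioul's inequality \cite[(25)]{RioulOT}, which compares $(X,Y)$ with an arbitrary independent reference pair and is applied there with one of the two pairs Gaussian. Our construction corresponds to taking a copy of $(-Y,X)$ as the reference pair, so that the sum is compared with itself. We have not found this choice in the literature.

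As a corollary, under finiteness assumptions on the marginal entropies, we also recover the entropic Ky Fan and Bonnesen inequalities of \cite{FGR}, again without quoting the EPI. The equality case of the latter and the Fisher information results of \cite{FGR} are separate statements, which we do not revisit.

\vspace{0.5cm}

{\bf Notation.} For a vector $x=(x_1,\ldots,x_n)$ we set $x^j=(x_1,\ldots,x_j)$, and likewise for random vectors. Conditioning on $X^0$ means no conditioning. Densities are taken to be Borel functions, and logarithms are natural.

\section{Entropy inequalities}

If $X$ has density $p$ on $\RL^n$, its entropy and entropy power are
\[
h(X)=-\E\log p(X)\qquad\text{and}\qquad N(X)=e^{\frac2n h(X)}.
\]
We write $N_{n-1}$ for the entropy power in $\RL^{n-1}$. An entropy, conditional or not, \emph{exists} if the expectation defining it makes sense in $[-\infty,\infty]$.

The quantile function of a density $f$ on $\RL$ with distribution function $F$ is $T(u)=\min\{t:F(t)\geq u\}$, for $0<u<1$. If $U$ is uniform on $(0,1)$, then $T(U)$ has density $f$.

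We use the change of variables formula in the following standard form \cite[Theorem 263D]{Fremlin}. If $\Phi:(0,1)^2\to\RL^2$ is injective and is differentiable at each point of a measurable set $D$, then $\Phi(D)$ is measurable and, for every Borel function $\rho\geq0$,
\begin{equation}\label{cov}
\int_D(\rho\circ\Phi)\,|\det\nabla\Phi|=\int_{\Phi(D)}\rho .
\end{equation}

\begin{lemma}\label{turn}
Let $f,g,q$ be probability densities on $\RL$, and let $T,S$ be the quantile functions of $f,g$. For $U,V$ independent and uniform on $(0,1)$, put
\[
X=T(U),\qquad Y=S(V),\qquad \tX=T(1-V),\qquad \tY=S(U).
\]
Then
\[
\E\left[q(X+Y)\,q(\tX+\tY)\left(\frac1{f(X)f(\tX)}+\frac1{g(Y)g(\tY)}\right)\right]\leq1 .
\]
\end{lemma}

\begin{proof}
Since $F$ is continuous, $F(T(u))=u$. Hence $T$ is strictly increasing, and in particular differentiable almost everywhere. Also $F'=f$ outside a null set, which $T(U)$ almost surely avoids. The chain rule therefore gives $T'=1/(f\circ T)$ almost everywhere. Likewise, $S$ is strictly increasing and $S'=1/(g\circ S)$ almost everywhere.

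The map
\[
\Phi(u,v)=\bigl(T(u)+S(v),\;T(1-v)+S(u)\bigr)
\]
is injective: its first coordinate changes unless $u$ and $v$ move in opposite directions, and if they do, its second coordinate changes. On a set $D\subset(0,1)^2$ of full measure, $\Phi$ is differentiable and
\[
|\det\nabla\Phi(u,v)|=T'(u)\,T'(1-v)+S'(v)\,S'(u).
\]
Thus the expectation in the statement is the left-hand side of \eqref{cov} for $\rho(s,t)=q(s)q(t)$. It is at most $\int_{\RL^2}\rho=1$.
\end{proof}

\begin{theorem}[Entropic Bergstr\"om inequality \cite{FGR}]\label{bergstrom}
Let $X$ and $Y$ be independent random vectors in $\RL^n$ with densities. Then \eqref{main} holds whenever its three entropies exist. So do the following equivalent forms, whenever their terms are defined: for $\lambda\in[0,1]$ and $W=\sqrt{1-\lambda}\,X+\sqrt\lambda\,Y$,
\begin{equation}\label{weighted}
e^{2h(W_n|W^{n-1})}\geq(1-\lambda)e^{2h(X_n|X^{n-1})}+\lambda e^{2h(Y_n|Y^{n-1})},
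\end{equation}
and
\begin{equation}\label{ratio}
\frac{N(X+Y)^n}{N_{n-1}(X^{n-1}+Y^{n-1})^{n-1}}\geq\frac{N(X)^n}{N_{n-1}(X^{n-1})^{n-1}}+\frac{N(Y)^n}{N_{n-1}(Y^{n-1})^{n-1}},
\end{equation}
where the denominators are read as $1$ if $n=1$.
\end{theorem}

\begin{proof}
Let $f,g,q$ be the conditional densities of the last coordinate given the other coordinates, for $X$, $Y$ and $X+Y$ respectively. We abbreviate $f(x)=f(x_n|x^{n-1})$, and similarly for $g$ and $q$. Let $T$ and $S$ be the quantile functions of $f(\cdot|X^{n-1})$ and $g(\cdot|Y^{n-1})$. Take $U,V$ uniform on $(0,1)$, independent of each other and of $(X^{n-1},Y^{n-1})$. Only laws matter, so we may realize $X,Y$, together with a second pair, as
\begin{align*}
X&=(X^{n-1},T(U)), & Y&=(Y^{n-1},S(V)),\\
\tX&=(X^{n-1},T(1-V)), & \tY&=(Y^{n-1},S(U)).
\end{align*}
Since $(1-V,U)$ has the law of $(U,V)$, the pair $(\tX,\tY)$ has the law of $(X,Y)$. Set
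\[
R_X=\frac{q(X+Y)\,q(\tX+\tY)}{f(X)f(\tX)},\qquad
R_Y=\frac{q(X+Y)\,q(\tX+\tY)}{g(Y)g(\tY)} .
\]
The two sums share their first $n-1$ coordinates. We may thus apply Lemma \ref{turn} conditionally on $(X^{n-1},Y^{n-1})$, with the density $q(\cdot|X^{n-1}+Y^{n-1})$, and obtain
\begin{equation}\label{mass}
\E R_X+\E R_Y\leq1 .
\end{equation}

Let $H=h(X_n+Y_n|X^{n-1}+Y^{n-1})$. We may assume $H<\infty$, since otherwise \eqref{main} is trivial. If $h(X_n|X^{n-1})>-\infty$, then none of the four terms of $\log R_X$ has mean $-\infty$, and Jensen's inequality gives
\[
0\geq\log\E R_X\geq\E\log R_X=2h(X_n|X^{n-1})-2H .
\]
Hence $H$ is finite and $e^{2h(X_n|X^{n-1})}\leq e^{2H}\,\E R_X$. The last inequality is obvious if $h(X_n|X^{n-1})=-\infty$. Adding the same inequality for $Y$ and using \eqref{mass}, we get \eqref{main}.

It remains to compare the three forms. For $0<\lambda<1$, the scaling rule \eqref{scaling} shows that \eqref{weighted} is \eqref{main} for the vectors $\sqrt{1-\lambda}\,X$ and $\sqrt\lambda\,Y$. For $\lambda\in\{0,1\}$ it is an identity. By the chain rule \eqref{chain}, each ratio in \eqref{ratio} equals the corresponding term of \eqref{main}.
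\end{proof}

\begin{remark}
\begin{enumerate}
\item For Gaussian $X,Y$ with covariances $A,B$, inequality \eqref{ratio} is Theorem \ref{matrix} with $i=n$.

\item The quarter turn adapts itself to the sizes of the summands, which is why no weight has to be introduced and optimized. For instance, let $n=1$, $X=\sigma G_1$ and $Y=\tau G_2$, with $\sigma,\tau>0$ and $G_1,G_2$ independent standard Gaussians. Then $\tX+\tY=\tau G_1-\sigma G_2$ is independent of $X+Y$, the variables $R_X$ and $R_Y$ are the constants $\sigma^2/(\sigma^2+\tau^2)$ and $\tau^2/(\sigma^2+\tau^2)$, and every step is an equality.
\end{enumerate}
\end{remark}

Applying Theorem \ref{bergstrom} one coordinate at a time gives the entropic form of Ky Fan's inequality \cite{Fan} and that of Bonnesen's inequality, which appear in \cite[Remark 7 and Corollary 8]{FGR}. The case $k=n$ of \eqref{kyfan} is the EPI in $\RL^n$.

\begin{corollary}
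Let $X,Y,W$ be as in Theorem \ref{bergstrom}, and assume that $h(X^j)$, $h(Y^j)$ and $h(W^j)$ are finite for $1\leq j\leq n$. Then, for $1\leq k\leq n$,
\begin{equation}\label{kyfan}
e^{\frac2kh(W_I|W^{n-k})}\geq(1-\lambda)e^{\frac2kh(X_I|X^{n-k})}+\lambda e^{\frac2kh(Y_I|Y^{n-k})},
\end{equation}
where $I=\{n-k+1,\ldots,n\}$ and $X_I=(X_j)_{j\in I}$. If moreover $n\geq2$ and $h(X^{n-1})=h(Y^{n-1})$, then
\begin{equation}\label{bonnesen}
e^{2h(W)}\geq(1-\lambda)e^{2h(X)}+\lambda e^{2h(Y)} .
\end{equation}
\end{corollary}

\begin{proof}
Put $a_j=(1-\lambda)e^{2h(X_j|X^{j-1})}$, $b_j=\lambda e^{2h(Y_j|Y^{j-1})}$ and $c_j=e^{2h(W_j|W^{j-1})}$. By \eqref{weighted} in $\RL^j$ we have $a_j+b_j\leq c_j$, so the arithmetic-geometric mean inequality yields
\[
\prod_{j\in I}\Bigl(\frac{a_j}{c_j}\Bigr)^{1/k}+\prod_{j\in I}\Bigl(\frac{b_j}{c_j}\Bigr)^{1/k}\leq\frac1k\sum_{j\in I}\frac{a_j+b_j}{c_j}\leq1 .
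\]
By the chain rule, this is \eqref{kyfan}.

If $h(X^{n-1})=h(Y^{n-1})$, then \eqref{kyfan} in $\RL^{n-1}$ with $k=n-1$ shows that $h(W^{n-1})$ is at least this common value. Multiplying \eqref{weighted} by $e^{2h(W^{n-1})}\geq e^{2h(X^{n-1})}=e^{2h(Y^{n-1})}$ gives \eqref{bonnesen}.
\end{proof}

\appendix

\section{Basic properties of differential entropy}

We collect here the conventions and elementary identities used above. Let $X$ have density $p$ on $\RL^n$, and let $p_{n-1}$ be the density of $X^{n-1}$. The conditional density of $X_n$ is
\[
f(x_n|x^{n-1})=\frac{p(x)}{p_{n-1}(x^{n-1})}
\]
where $0<p_{n-1}(x^{n-1})<\infty$, and any fixed density on $\RL$ elsewhere. Then $0<f(X_n|X^{n-1})<\infty$ almost surely, and
\[
h(X_n|X^{n-1})=-\E\log f(X_n|X^{n-1}).
\]
The quantile function of $f(\cdot|x^{n-1})$ is jointly Borel in $(x^{n-1},u)$, because its value at $u$ is at most $t$ exactly when $u\leq\int_{-\infty}^tf(s|x^{n-1})\,ds$.

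Rescaling the conditional density gives, for $a>0$,
\begin{equation}\label{scaling}
h(aX_n|aX^{n-1})=h(X_n|X^{n-1})+\log a .
\end{equation}
Taking expectations in $\log f=\log p-\log p_{n-1}$ gives the chain rule
\begin{equation}\label{chain}
h(X_n|X^{n-1})=h(X)-h(X^{n-1}),\quad\text{that is,}\quad
e^{2h(X_n|X^{n-1})}=\frac{N(X)^n}{N_{n-1}(X^{n-1})^{n-1}} .
\end{equation}
This is valid, and the conditional entropy exists, whenever $h(X)$ and $h(X^{n-1})$ exist and the ratio is neither $0/0$ nor $\infty/\infty$. In \eqref{weighted} we use the convention $0\cdot\infty=0$.

\end{document}
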